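\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsthm,amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{defn}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}

\def\b{\beta}
\def\l{\lambda}
\def\e{\varepsilon}
\def\R{\mathbb{R}}
\def\T{\mathcal{T}}

\title{\LARGE\bf Separating Points for Linear Ensembles with Real Spectrum on an Interval: A Controllability Criterion and a Five-Input Threshold for Rank Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Steering a continuum of linear systems by a common input is an infinite-dimensional approximation problem, which one would like to decide by finite-dimensional tests. We study time-invariant linear ensembles with real eigenvalues whose parameter ranges over a compact interval or, more generally, a compact subset of the line with countable boundary. Jordan blocks and collisions of eigenvalues are allowed. For continuous coefficients and any number of inputs, we prove that uniform ensemble controllability holds if and only if every finite subensemble is controllable and all but countably many real numbers satisfy a local separation condition. Suppose further that the Jordan blocks have size at most $s$ outside a set of eigenvalues with empty interior, and that the coefficients are of class $C^{2s-2}$. Then, with at most five inputs, controllability is equivalent to two explicit rank conditions. For $s\ge2$, the class $C^{2s-2}$ cannot be replaced by $C^{2s-3}$. The number five is also sharp: we construct two $C^\infty$ ensembles with six inputs that satisfy both rank conditions, only one of which is controllable.
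\end{abstract}

\section{Introduction}
\label{sec:intro}
Populations of spins, neurons, or robots often have to be driven by one signal that reaches all of their members. The basic linear model of this situation is a family of pairs $(A(\b),B(\b))$ sharing an input that does not depend on $\b$. The family is uniformly ensemble controllable if such inputs bring it uniformly close to any continuous profile.

By a theorem of Triggiani \cite{Triggiani}, this property amounts to the density of the span of the columns of $A^kB$, $k\ge0$. Much work has gone into conditions that are easier to check. Helmke and Sch\"onlein \cite{HS} and Dirr and Sch\"onlein \cite{DS} gave necessary conditions and, separately, sufficient ones. Li and Qi \cite{LQ} treated drifts that are linear in $\b$, and Chen \cite{Chen} showed that real-analytic ensembles with two or more parameters are not controllable. The work closest to ours is that of Li, Zhang, and Tie \cite{LZT}, who introduced the method of separating points and the ensemble controllability Gramian. For a continuously diagonalizable drift with real eigenvalues, their criterion is a rank condition at each eigenvalue. Miao, Cheng, and Li \cite{MCL} derived it from the Stone--Weierstrass theorem for modules and extended it to certain complex spectra. The main theorem of \cite{LZT} (Theorem 4 of the arXiv version, whose numbering we use) asserts that a triangular drift may be replaced by its diagonal part. This needs further hypotheses, as Example \ref{ex:jordan} below illustrates. Conditions under which the replacement is valid were later studied by Zhang, Tie, and Li \cite{ZTL}; see also \cite[Remark 1]{ZL}.

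These results do not characterize multi-input ensembles whose eigenvalues collide and whose Jordan structure varies. We treat such ensembles when the eigenvalues are real and the parameter set $K\subset\R$ is compact with countable boundary. Theorem \ref{thm:main} gives a necessary and sufficient condition for all continuous $A$ and $B$. It is local, but it is not a rank condition. Theorem \ref{thm:five} shows that two rank conditions are necessary and sufficient when there are at most five inputs and $A,B$ are of class $C^{2s-2}$, where $s$ bounds the size of the Jordan blocks outside a set of eigenvalues with empty interior. The eigenvalue functions may collide and change direction infinitely often. Theorem \ref{thm:six} shows that these conditions are insufficient for six inputs, even for $C^\infty$ coefficients. The additional obstruction lives on a Cantor set of eigenvalues and, in our examples, is decided by the convergence of a series.

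The use of annihilating measures is classical in uniform approximation, and our separation condition is modeled on Bishop's peak point criterion for rational approximation \cite{Bishop}. The first rank condition is the Hautus test \cite{Hautus} for finite subensembles, and the idea of reparameterizing by eigenvalues comes from \cite{LZT}.

Section \ref{sec:cont} proves the criterion for continuous ensembles. Section \ref{sec:rank} derives the rank conditions and shows their sharpness. The standard facts that we use are stated in the Appendix.

\section{Uniform ensemble controllability of continuous linear ensemble systems}
\label{sec:cont}
Throughout the paper we consider the system
\begin{equation}
\label{eq:sys}
\frac{d}{dt}X(t,\b)=A(\b)X(t,\b)+B(\b)U(t),\qquad \b\in K,
\end{equation}
where $K\subset\R$ is compact, $A\in C(K,\R^{n\times n})$, and $B\in C(K,\R^{n\times m})$. We always assume that $A(\b)$ has real eigenvalues $\l_1(\b)\le\dots\le\l_n(\b)$. These are continuous in $\b$. Multiplicity means algebraic multiplicity, and finite sets count as countable.

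\begin{defn}[Uniform Ensemble Controllability]
The system in \eqref{eq:sys} is uniformly ensemble controllable if, for all $X_0,X_F\in C(K,\R^n)$ and $\e>0$, there are $T>0$ and a piecewise constant $U:[0,T]\to\R^m$ for which the solution starting at $X_0$ satisfies $\|X(T,\cdot)-X_F\|_\infty<\e$.
\end{defn}

Let $B_1,\dots,B_m$ be the columns of $B$. For $p\in C^\infty(\R,\R^m)$ put
$$Lp(\b)=\sum_{j=1}^m p_j(A(\b))B_j(\b).$$
Then $Lp$ is continuous, $\phi(A)Lp=L(\phi p)$ for smooth scalar $\phi$, and \eqref{eq:sys} is uniformly ensemble controllable if and only if $L$ has dense range in $C(K,\R^n)$; see the Appendix.

For $E\subset\R$, let $P_E(\b)$ be the spectral projection of $A(\b)$ for its eigenvalues in $E$. We write
$$P_\eta=P_{\{\eta\}},\qquad H_\eta=P_{(\eta,\infty)},\qquad K_\eta=\{\b\in K:\det(A(\b)-\eta)=0\}.$$
For an interval $E$, the function $P_E$ is Borel, being a pointwise limit of functions $\phi(A)$. It may be unbounded when eigenvalues collide.

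\subsection{Finite subensembles}
Let $D_1(\eta)$ have the rows $vB(\b)$, where $\b$ runs through $K_\eta$ and $v$ through a basis of the left kernel of $A(\b)-\eta$. For a diagonal drift this is the stack of the ensemble controllability Gramians of \cite{LZT} at $\eta$. \emph{Full rank} will mean that the rows are linearly independent, which is vacuous if there are no rows. Our first condition is
\begin{equation}
D_1(\eta)\text{ has full rank for every }\eta\in\R. \tag{R1}
\end{equation}
It implies $|K_\eta|\le m$. By the Hautus test, (R1) says that every finite subensemble is controllable, that is, $p\mapsto Lp|_F$ is onto for every finite $F\subset K$. Equivalently, for row vectors $v(\b)$,
\begin{equation}
\label{eq:finite}
\sum_{\b\in F}v(\b)Lp(\b)=0\ \text{ for all }p\quad\Longrightarrow\quad v(\b)=0\ \text{ for all }\b\in F.
\end{equation}
Thus (R1) is necessary for uniform ensemble controllability. It also ensures that the Kalman matrix $W=[B\mid AB\mid\cdots\mid A^{n-1}B]$ has a continuous right inverse on $K$.

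\begin{example}\rm
\label{ex:jordan}
On $K=[0,1]$ take
$$A=\begin{bmatrix}\b&1\\0&\b\end{bmatrix},\qquad B^{\rm I}=\begin{bmatrix}0&1\\1&\b\end{bmatrix},\qquad B^{\rm II}=\begin{bmatrix}1&\b\\1&\b\end{bmatrix},$$
and write $y=p_1+\b p_2$. For $B^{\rm I}$ we get $Lp=(y',y)^\top$. This ensemble is not controllable, although (R1) holds and $B^{\rm I}$ is invertible. For $B^{\rm II}$ we get $Lp=(y+y'-p_2,y)^\top$, which can be any smooth function. This ensemble is controllable, although $B^{\rm II}$ has rank one. In both cases, replacing $A$ by its diagonal part reverses the answer.
\end{example}

\subsection{Separating points}
What (R1) does not measure is whether the spectrum can be cut at a given point while the states stay bounded.

\begin{defn}[Separating Point]
A number $\eta\in\R$ is a separating point of \eqref{eq:sys} if, for every $\R^m$-valued polynomial $q$ of degree less than $n$, there are $p_h\in C^\infty(\R,\R^m)$, $0<h<1$, such that
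$$p_h=0\text{ on }(-\infty,\eta-h],\qquad p_h=q\text{ on }[\eta+h,\infty),\qquad \sup_h\|Lp_h\|_\infty<\infty.$$
\end{defn}

By linearity, only $nm$ polynomials need to be tested. If $h$ is smaller than the distance from $\eta$ to the spectrum of $A(\b)$, then
\begin{equation}
\label{eq:limit}
Lp_h(\b)=H_\eta(\b)Lq(\b).
\end{equation}
Since $H_\eta$ is continuous off $K_\eta$, the condition involves $A$ and $B$ only in an arbitrarily small neighborhood of $K_\eta$.

\begin{lemma}
\label{lem:proj}
If $\partial K$ is countable and every $K_\eta$ is finite, then $\|H_\eta\|_\infty<\infty$ for all but countably many $\eta$.
\end{lemma}

{\it Proof.} Suppose $\|H_\eta(\b_k)\|\to\infty$. After passing to a subsequence, the $\b_k$ converge strictly monotonically to some $\b^*$, and $\l_i(\b_k)<\eta<\l_{i+1}(\b_k)$ for a fixed $i$. If $\l_i(\b^*)<\l_{i+1}(\b^*)$, then $H_\eta(\b_k)=\phi(A(\b_k))$ for a fixed smooth step $\phi$ and all large $k$, and this is bounded. Hence $\l_i(\b^*)=\l_{i+1}(\b^*)=\eta$.

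If $\b^*\notin\partial K$, then a short open interval ending at $\b^*$, on the side of the $\b_k$, lies in $K\setminus K_\eta$. On it, $\l_i<\eta<\l_{i+1}$ by continuity. So $\b^*$ is an endpoint of a component of the open set $\{\b\in{\rm int}\,K:\l_i(\b)<\l_{i+1}(\b)\}$. This leaves countably many possible $\b^*$, and hence countably many $\eta$. \hfill$\Box$

An \emph{annihilator} is a row-vector function $w\in L^1(\sigma)$, with $\sigma$ a finite positive Borel measure on $K$, such that $\int w\,Lp\,d\sigma=0$ for all $p$. By the Hahn--Banach and Riesz theorems, \eqref{eq:sys} is uniformly ensemble controllable if and only if every annihilator is zero.

The \emph{support} $S(w)\subset\R$ is the complement of the union of all open intervals $V$ with $wP_V=0$ almost everywhere. It is compact, and it is empty only if $w=0$. We modify $w$ on a null set so that $w(\b)P_\eta(\b)=0$ for all $\b\in K$ and $\eta\notin S(w)$.

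\begin{lemma}
\label{lem:local}
If $w$ is an annihilator and $\phi$ is smooth, then $w\phi(A)$ is an annihilator and
$$S(w)\cap\{\phi\ne0\}\subset S(w\phi(A))\subset S(w)\cap{\rm supp}\,\phi.$$
Under {\rm (R1)}, $S(w)$ has no isolated points.
\end{lemma}

{\it Proof.} The first assertion follows from $\phi(A)Lp=L(\phi p)$. On the generalized eigenspace for $\eta$, the matrix $\phi(A)$ is invertible if $\phi(\eta)\ne0$ and zero if $\eta\notin{\rm supp}\,\phi$. This gives the inclusions. An isolated point $\eta$ would therefore give a nonzero annihilator with support $\{\eta\}$. It would vanish off the finite set $K_\eta$, contrary to \eqref{eq:finite}. \hfill$\Box$

A \emph{gap} of a compact set $S\subset\R$ is a bounded component of $\R\setminus S$. A point of $S$ is \emph{two-sided} if $S$ accumulates at it from both sides. If $S$ has no isolated points, its two-sided points remain dense in $S$ after any countable set is removed. When $wH_\eta$ is integrable, we define the \emph{flux} of $w$ through $\eta$ by
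$$\Phi_\eta(p)=\int wH_\eta\,Lp\,d\sigma.$$

\begin{lemma}
\label{lem:flux}
Assume {\rm (R1)} and that $\|H_\eta\|_\infty<\infty$ for all but countably many $\eta$. Let $w_0$ be a nonzero annihilator and let $Z\subset\R$ be countable. Then there are an annihilator $w$ with support $S\subset S(w_0)$, a constant $C\ge1$, and a two-sided point $\eta_0\in S\setminus Z$ such that:
\begin{enumerate}
\item[{\rm (i)}] $\|H_\eta\|_\infty\le C$ if $S$ accumulates at $\eta$ from above, and $\|P_{[\eta,\infty)}\|_\infty\le C$ if $S$ accumulates at $\eta$ from below;
\item[{\rm (ii)}] $\sigma(K_{\eta_0})=0$, and $\Phi_{\eta_0}(q)\ne0$ for some polynomial $q$ of degree less than $n$.
\end{enumerate}
\end{lemma}

{\it Proof.} By Lemma \ref{lem:local} and Baire's theorem, there are $C\ge1$ and an open interval $V$ meeting $S(w_0)$ such that the points $\eta\in S(w_0)\cap V$ with $\|H_\eta\|_\infty\le C$ are dense in $S(w_0)\cap V$. Take $w=w_0\phi(A)\ne0$ with ${\rm supp}\,\phi\subset V$. For fixed $\b$, the matrix $H_x(\b)$ equals $H_\eta(\b)$ for $x$ slightly above $\eta$, and $P_{[\eta,\infty)}(\b)$ for $x$ slightly below $\eta$. This proves (i).

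Let $\Theta$ be the set of two-sided points $\eta\in S\setminus Z$ with $\sigma(K_\eta)=0$. It is dense in $S$, because $\sigma$ has countably many atoms and each $K_\eta$ is finite. For $\eta\in\Theta$, the functional $\Phi_\eta$ is a distribution of order at most $n-1$. It vanishes on functions supported below $\eta$, for which $H_\eta Lp=0$, and on functions supported above $\eta$, for which $H_\eta Lp=Lp$. So it depends only on $p(\eta),\dots,p^{(n-1)}(\eta)$. It therefore suffices to derive a contradiction from the assumption that $\Phi_\eta=0$ for all $\eta\in\Theta$.

Add to $\Theta$ one point below $S$ and one above $S$. For every $\eta$ in the enlarged set, $\Phi_\eta=0$ and $|wH_\eta|\le C|w|$. Fix $f\in C(K,\R^n)$ and $\e>0$. For $x\in S$, put $F_x=\{a,b\}$ if $x$ is an endpoint of a gap $(a,b)$, and $F_x=\{x\}$ otherwise. By (R1), there is $p_x$ with $Lp_x=f$ on $\bigcup_{\eta\in F_x}K_\eta$. The eigenvalues of all $A(\b)$ with $|Lp_x(\b)-f(\b)|\ge\e$ form a compact set that misses $F_x$. Choose points of $\Theta$ just below $\min F_x$ and just above $\max F_x$, using the added points at the two ends of $S$. They bound an open interval $I_x\ni x$ such that
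\begin{equation}
\label{eq:patch}
|Lp_x(\b)-f(\b)|<\e\quad\text{whenever $A(\b)$ has an eigenvalue in }S\cap\overline{I_x}.
\end{equation}
Cover $S$ by finitely many $I_x$, and list their endpoints as $t_0<\dots<t_r$. Each $J_i=(t_{i-1},t_i]$ that meets $S$ lies in some $\overline{I_{x_i}}$. Summing over these $i$, we have $w=\sum_i wP_{J_i}$, with at most $n$ nonzero terms at each $\b$. Moreover, $|wP_{J_i}|\le2C|w|$ and
$$\int wP_{J_i}Lp\,d\sigma=\Phi_{t_{i-1}}(p)-\Phi_{t_i}(p)=0.$$
Hence, by \eqref{eq:patch},
$$\Big|\int wf\,d\sigma\Big|=\Big|\sum_i\int wP_{J_i}(f-Lp_{x_i})\,d\sigma\Big|\le2nC\e\int|w|\,d\sigma.$$
As $f$ and $\e$ are arbitrary, $w=0$, a contradiction. \hfill$\Box$

\begin{theorem}
\label{thm:main}
Consider the system in \eqref{eq:sys}, with $A$ and $B$ continuous and all eigenvalues real, and suppose that $\partial K$ is countable. The system is uniformly ensemble controllable if and only if {\rm (R1)} holds and all but countably many real numbers are separating points.

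These conditions are sufficient for every compact $K\subset\R$. They are necessary for every compact $K\subset\R$ if $\sup_{\eta,\b}\|P_\eta(\b)\|<\infty$.
\end{theorem}

{\it Proof.} (Sufficiency): Let $\eta$ be a separating point. By \eqref{eq:limit}, applied to monomials, $H_\eta W$ is bounded off the finite set $K_\eta$. Since $W$ has a bounded right inverse, $\|H_\eta\|_\infty<\infty$. If there is a nonzero annihilator, we may therefore apply Lemma \ref{lem:flux}, with $Z$ the set of nonseparating points. Let $p_h$ correspond to the resulting $\eta_0$ and $q$. By \eqref{eq:limit}, $\sigma(K_{\eta_0})=0$, and dominated convergence,
$$0=\lim_{h\to0}\int w\,Lp_h\,d\sigma=\Phi_{\eta_0}(q)\ne0,$$
a contradiction.

(Necessity): We know that (R1) holds. By Lemma \ref{lem:proj}, or by the bound on the projections, it suffices to show that every $\eta$ with $M=\|H_\eta\|_\infty<\infty$ is separating. Fix $q$ and $h$.

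For each $\b_0\in K$, choose a smooth step $\chi$ rising from $0$ to $1$ within a compact subinterval of $(\eta,\eta+h)$, so close to $\eta$ that $\chi(A(\b_0))=H_\eta(\b_0)$. Then $\|\chi(A)\|\le M+1$ near $\b_0$. Cover $K$ by finitely many such neighborhoods, with steps $\chi_k$, and take a subordinate partition of unity $\theta_k$. The continuous function
$$f=\sum_k\theta_k\,\chi_k(A)Lq$$
satisfies $\|f\|_\infty\le(M+1)\|Lq\|_\infty$.

Choose a smooth $\psi$ supported in $(\eta,\eta+h)$ and equal to $1$ on the supports of all $\chi_k-\chi_1$. Then $g=f-L(\chi_1q)$ satisfies $\psi(A)g=g$. By controllability, there is $p$ with $\|\psi(A)(Lp-g)\|_\infty\le1$. The function $p_h=\chi_1q+\psi p$ has the required values outside $(\eta-h,\eta+h)$, and $Lp_h-f=\psi(A)(Lp-g)$. Thus $\|Lp_h\|_\infty\le(M+1)\|Lq\|_\infty+1$ for every $h$. \hfill$\Box$

\begin{remark}\rm
Suppose that every $A(\b)$ is diagonalizable and $\|P_\eta(\b)\|\le M$ for all $\eta,\b$. Then $\|\chi(A)\|\le nM\|\chi\|_\infty$, so every point is separating. Hence (R1) is necessary and sufficient on any compact $K\subset\R$. This contains the continuously diagonalizable case, Theorems 1--3 of \cite{LZT}.
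\end{remark}

\section{Uniform ensemble controllability through rank conditions}
\label{sec:rank}
In this section $\partial K$ is countable. Under (R1), the support of a nonzero annihilator either contains an interval or is a Cantor set, that is, a nonempty compact nowhere dense set without isolated points. We examine the two cases in turn, and assume (R1) in the first two subsections.

\subsection{Ensembles with Jordan blocks}
We first count the branches of the eigenvalue functions. Put
$$\kappa(\eta)=\sum_{i=1}^n|\l_i^{-1}(\eta)|\le nm.$$
Let $\T_0=\bigcup_i\l_i(\partial K)$, which is compact and countable. Let $\T$ consist of $\T_0$ and the values of the $\l_i$ at their local extrema in ${\rm int}\,K$. These extrema are strict, since each $K_\eta$ is finite, so $\T$ is countable.

Let $\eta\notin\T_0$. If $\l_i(\b)=\eta$, then $\l_i-\eta$ has a constant sign on each side of $\b$, close to $\b$. Let $\kappa^+(\eta)$ and $\kappa^-(\eta)$ count the triples $(i,\b,\text{side})$ with positive and negative sign. Then
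$$\kappa^+(\eta)+\kappa^-(\eta)=2\kappa(\eta),\qquad\text{and}\qquad \kappa^\pm(\eta)=\kappa(\eta)\ \text{ if }\eta\notin\T.$$

\begin{lemma}
\label{lem:branch}
{\rm (i)} Let $\eta\notin\T_0$. Then $\kappa(x)\ge\kappa^+(\eta)$ for all $x$ slightly above $\eta$. If $\T$ accumulates at $\eta$ from above, then $\kappa\ge\kappa^+(\eta)+2$ on open intervals arbitrarily close to $\eta$. The same holds from below with $\kappa^-$.

{\rm (ii)} The closure $\overline\T$ is nowhere dense.

{\rm (iii)} Suppose that $S\subset\R$ is not contained in $\overline\T$. Then there are an open interval $I$ meeting $S$ and continuous injections $\gamma_1,\dots,\gamma_r:I\to{\rm int}\,K$, $r\ge0$, with disjoint images, such that $K_x=\{\gamma_1(x),\dots,\gamma_r(x)\}$ for $x\in S\cap I$. The multiplicity $n_l$ of $x$ for $A(\gamma_l(x))$ is constant on $S\cap I$.
\end{lemma}

{\it Proof.} (i) For each positive triple, take a short interval $J$ starting at $\b$ on the given side, so that the intervals for the same $i$ do not overlap. For small $\delta$, every solution of $\l_i\in(\eta,\eta+\delta)$ lies inside one of the intervals for $i$, and $\l_i>\eta+\delta$ at their far ends. Each $J$ thus contributes a solution of $\l_i=x$ for every $x\in(\eta,\eta+\delta)$. If $\T$ meets $(\eta,\eta+\delta)$, then some $J$ contains points $\b_1,\b_2$, in this order from its start, with $\eta<\l_i(\b_2)<\l_i(\b_1)<\eta+\delta$. Every value strictly between these two is taken at least three times on $J$.

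(ii) Given an open interval $V$, choose $\eta$ maximizing $\kappa$ on $V\setminus\T$. By (i) and the countability of $\T$, we have $\eta\notin\overline\T$.

(iii) Let $V$ be a bounded open interval that meets $S$ and misses $\T$. On each component of $\l_i^{-1}(V)$, the function $\l_i$ is strictly monotone with end values in $\partial V$, so it is a homeomorphism onto $V$. The finitely many inverse functions list the points of $K_x$, $x\in V$, with their multiplicities. Choose $x_0$ maximizing $|K_x|$ on $S\cap V$. On a small interval $I\ni x_0$, inverse functions that differ at $x_0$ have disjoint images. By maximality, those that agree at $x_0$ agree on $S\cap I$. Keep one from each group. \hfill$\Box$

For an integer $s\ge1$, we call the system \emph{$s$-regular} if
\begin{itemize}
\item the set of $\eta$ for which some $A(\b)$ has a Jordan block of size greater than $s$ with eigenvalue $\eta$ has empty interior, and
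\item $A$ and $B$ are of class $C^{2s-2}$ on ${\rm int}\,K$.
\end{itemize}
Every system of class $C^{2n-2}$ is $n$-regular. For $s=1$, no smoothness beyond continuity is required. With $A_{(k)}=A^{(k)}/k!$ and $B_{(k)}=B^{(k)}/k!$, put
$$A^{[s]}=\begin{bmatrix}A_{(0)}&&\\ \vdots&\ddots&\\ A_{(s-1)}&\cdots&A_{(0)}\end{bmatrix},\qquad B^{[s]}=\begin{bmatrix}B_{(0)}\\ \vdots\\ B_{(s-1)}\end{bmatrix}.$$
Here $A^{[s]}$ is block Toeplitz. This pair governs the first $s$ Taylor coefficients of $X(t,\cdot)$.

\begin{defn}[Ensemble Controllability Gramian of Order $s$]
For $\eta\notin\T_0$, the matrix $D_s(\eta)$ has the rows $vB^{[s]}(\b)$, where $\b$ runs through $K_\eta$ and $v$ through a basis of the left kernel of $A^{[s]}(\b)-\eta$.
\end{defn}

Our second condition is
\begin{equation}
D_s(\eta)\text{ has full rank for a dense set of }\eta\in\R. \tag{R2}
\end{equation}

\begin{proposition}
\label{prop:interval}
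If the system is $s$-regular, then every open interval contains an open interval $I$ for which one of the following holds.
\begin{enumerate}
\item[{\rm (a)}] On $I$, the matrix $D_s$ has full rank and $\kappa\le m$, and $I$ misses the support of every annihilator.
\item[{\rm (b)}] The matrix $D_s$ has full rank nowhere on $I$, and there is a nonzero annihilator.
\end{enumerate}
\end{proposition}

{\it Proof.} Apply Lemma \ref{lem:branch}(ii) and (iii) with $S$ the given interval, and take $I\subset S$. If $r=0$, then (a) holds. Otherwise we shrink $I$ several times.

For $\b\in\gamma_l(I)$, the only eigenvalue of $A(\b)$ in $I$ is $\gamma_l^{-1}(\b)$. By the Riesz integral, $P_I$ is of class $C^{2s-2}$ on $\gamma_l(I)$, and so is $\gamma_l^{-1}={\rm tr}(AP_I)/n_l$. If $s\ge2$, shrink $I$ so that the derivatives of these strictly monotone functions do not vanish. In all cases $\gamma_l$ is then of class $C^{2s-2}$. A local change of basis of this class turns $A(\gamma_l(x))$ into ${\rm diag}(x+N_l(x),A_l(x))$, where $N_l(x)$ is nilpotent of size $n_l$ and $A_l(x)$ has no eigenvalue in $I$.

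On a subinterval the ranks of all powers of $N_l(x)$ are constant, so these matrices are similar to $N_l=N_l(x_0)$, and $N_l^s=0$ by $s$-regularity. The kernel of $Y\mapsto YN_l(x)-N_lY$ then has constant dimension. It has a $C^{2s-2}$ section equal to the identity at $x_0$. Hence we may assume that $N_l(x)=N_l$ on $I$.

Let $N={\rm diag}(N_1,\dots,N_r)$, and let $\widetilde B(x)\in\R^{\kappa\times m}$ stack the corresponding rows of the transformed matrices $B(\gamma_l(x))$. Write $e^{\pm N\partial}=\sum_{k<s}(\pm N)^k\partial_x^k/k!$. These two differential operators are inverse to each other. Put $\widehat B=e^{-N\partial}\widetilde B$, which is of class $C^{s-1}$, and shrink $I$ so that $\widehat B$ has constant rank. By the Leibniz rule, the components of $Lp$ that belong to the eigenvalues in $I$ are
\begin{equation}
\label{eq:factor}
\widetilde Lp=\sum_{k<s}\frac{N^k}{k!}\widetilde B\,p^{(k)}=e^{N\partial}(\widehat Bp).
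\end{equation}
Annihilators with support in $I$ correspond to compactly supported row-vector measures on $I$ that annihilate all $\widetilde Lp$.

We claim that $D_s(\eta)=\widehat B(\eta)$ for $\eta\in I$, with a suitable choice of bases. The left kernel of $A^{[s]}(\b)-\eta$ consists of the functionals on $(s-1)$-jets at $\b$ that vanish on all $(A-\eta)f$, and the rows of $D_s$ are their values on $B$. This description is unaffected by our changes of basis and parameter. The invertible block $A_l-\eta$ contributes nothing. With $t=x-\eta$, it remains to find the cokernel of $t+N_l$ on $\R^{n_l}$-valued polynomials modulo $t^s$. The map $\sum_kg_kt^k\mapsto\sum_k(-N_l)^kg_k$ is the identity on constants, and it vanishes on the range of $t+N_l$ because $N_l^s=0$. Every polynomial is congruent to a constant modulo this range. So the components of this map form a basis of the functionals in question. The map is $g\mapsto(e^{-N_l\partial}g)(\eta)$, which proves the claim.

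Suppose that $\widehat B$ has full rank. Then $\kappa\le m$. For smooth $f$, the function $p=\widehat B^\top(\widehat B\widehat B^\top)^{-1}e^{-N\partial}f$ is of class $C^{s-1}$ and satisfies $\widetilde Lp=f$. Approximating $p$ in $C^{s-1}$ on compact subintervals by smooth functions, we see that no nonzero annihilator has its support in $I$. Lemma \ref{lem:local} gives (a).

Otherwise there is a nonzero, compactly supported row $\nu$ of class $C^{s-1}$ on $I$ with $\nu\widehat B=0$. Put $\mu=\sum_{k<s}\nu^{(k)}N^k/k!$. Integration by parts gives $\int\mu\,e^{N\partial}g\,dx=\int\nu g\,dx$ for smooth $g$, and hence for $g\in C^{s-1}$. Thus $\mu\ne0$, and $\mu\,dx$ annihilates \eqref{eq:factor}. This gives (b). \hfill$\Box$

\subsection{Ensembles with colliding eigenvalues}
We now turn to Cantor supports. This subsection needs only the continuity of $A$ and $B$.

\begin{defn}[Ladder]
A parameter $\b$ bridges an interval $(a,b)$ if $\b\in K_a\cap K_b$. A ladder of $A$ is a Cantor set in $\R$ each of whose gaps is bridged by at least two parameters.
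\end{defn}

Every ladder $S$ lies in $\overline\T$. Otherwise, Lemma \ref{lem:branch}(iii) gives an open interval $I$ meeting $S$ such that no $A(\b)$ has two distinct eigenvalues in $S\cap I$, and $I$ contains the closure of a gap.

\begin{lemma}
\label{lem:gap}
Let $w$, $S$, and $\eta_0$ be as in Lemma \ref{lem:flux}, with $S$ nowhere dense. For a gap $G=(a,b)$ of $S$, put
$$v_G(\b)=\sigma(\{\b\})\,w(\b)P_b(\b),\qquad \Psi_G(p)=\sum_{\b\in K_a\cap K_b}v_G(\b)Lp(\b).$$
{\rm (i)} There are $c>0$ and an open interval $V\ni\eta_0$ such that $\sum_{\b\in K_a\cap K_b}|v_G(\b)|\ge c$ whenever $\overline G\subset V$.

{\rm (ii)} If gaps $G_j$ converge from above to the right endpoint $b$ of $G$, then for every $p$,
$$\lim_j\Psi_{G_j}(p)=\sum_{\b\in K_b}v_G(\b)Lp(\b).$$
\end{lemma}

{\it Proof.} We have $wP_{[b,\infty)}=w\chi(A)$ for a smooth step $\chi$ that rises inside $G$. This is an annihilator, so
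\begin{equation}
\label{eq:atoms}
-\Phi_b(p)=\sum_{\b\in K_b}v_G(\b)Lp(\b).
\end{equation}
Off $K_a$ we have $wP_b=w(P_{[a,\infty)}-H_b)$, and therefore $|wP_b|\le2C|w|$ by Lemma \ref{lem:flux}(i). Each $\b$ belongs to at most $n$ of the sets $K_b$. Hence
\begin{equation}
\label{eq:sum}
\sum_{G=(a,b)}|\Psi_G(p)+\Phi_b(p)|\le2nC\|Lp\|_\infty\int|w|\,d\sigma<\infty.
\end{equation}
As gaps $(a,b)$ approach $\eta_0$, dominated convergence gives $\Phi_b(q)\to\Phi_{\eta_0}(q)\ne0$. Since $\eta_0$ is two-sided, a small $V$ misses any given finite set of gaps. Thus (i) follows from \eqref{eq:sum}. If $b_j$ tends to $b$ from above, then $H_{b_j}\to H_b$ pointwise and boundedly. So (ii) follows from \eqref{eq:atoms} and \eqref{eq:sum}. \hfill$\Box$

\begin{proposition}
\label{prop:ladder}
If a nonzero annihilator has nowhere dense support, then this support contains a ladder, and $\sup_{\eta,\b}\|P_\eta(\b)\|=\infty$.
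\end{proposition}

{\it Proof.} By Lemma \ref{lem:proj}, we may apply Lemmas \ref{lem:flux} and \ref{lem:gap}. If the projections were bounded, then $\sum_G\sum_\b|v_G(\b)|$ would be finite. This contradicts Lemma \ref{lem:gap}(i), which applies to infinitely many gaps.

Suppose that $S$ contains no ladder. An open interval that meets $S$ contains a Cantor set of the form $S\cap[x,y]$ with $x,y\notin S$. It therefore contains a gap of $S$ bridged by at most one parameter.

Consider the pairs $(G,\b)$ such that $G=(a,b)$ is a gap with $\overline G\subset V$, the parameter $\b$ bridges $G$, and $v_G(\b)\ne0$. Choose such a pair $(G,\b_0)$ for which the multiplicity $d$ of $b$ for $A(\b_0)$ is smallest. Take gaps $G_j=(a_j,b_j)$, with closures in $V$, that converge to $b$ from above and are bridged by at most one parameter. By Lemma \ref{lem:gap}(i), each has exactly one bridging parameter $\b_j$, and $v_j=v_{G_j}(\b_j)\ne0$. We may assume that $\b_j\to\b^*$.

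By Lemma \ref{lem:gap}(ii), $v_jLp(\b_j)$ converges for every $p$. So $v_jW(\b_j)$ converges, and hence $v_j$ converges to some $v^*$. It follows that
$$v^*Lp(\b^*)=\sum_{\b\in K_b}v_G(\b)Lp(\b)\quad\text{for all }p.$$
Since $v_G(\b_0)\ne0$, \eqref{eq:finite} forces $\b^*=\b_0$. Now $A(\b_j)$ has the eigenvalue $b_j$ with multiplicity at least $d$, as well as the eigenvalue $a_j$. Both tend to $b$. So $b$ has multiplicity at least $d+1$ for $A(\b_0)$, a contradiction. \hfill$\Box$

\begin{proposition}
\label{prop:six}
If $A$ has a ladder, then $\kappa\ge6$ on some open interval.
\end{proposition}

{\it Proof.} Let $S$ be a ladder, and suppose that there is no such interval. Let $d(x)$ be the largest multiplicity of $x$ for a single matrix $A(\b)$. Every point of $S$ is a limit of bridged gaps, so $d(x)\ge2$ on $S$ by compactness. Choose $\eta$ minimizing $d(\cdot)$ on $S\setminus\T$, and put $d=d(\eta)$ and $k=\kappa(\eta)$. The set $\{x:d(x)\ge d\}$ is closed and $S\setminus\T$ is dense in $S$, so $d(x)\ge d$ on $S$. Since $\eta\in\overline\T\setminus\T$, Lemma \ref{lem:branch}(i) gives $k+2\le5$. Thus $2\le d\le k\le3$.

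For each of the $k$ pairs $(i,\b)$ with $\l_i(\b)=\eta$, the function $\l_i-\eta$ changes sign at $\b$. Choose small disjoint closed intervals $J_\b\subset{\rm int}\,K$ around the points $\b\in K_\eta$. Then choose an open interval $V\ni\eta$ so small that $\l_i$ takes values in $V$ only on the $J_\b$ with $\l_i(\b)=\eta$, and lies on opposite sides of $V$ at the two ends of each such $J_\b$. No matrix $A(\b)$ has more than $d$ eigenvalues in $V$, counted with multiplicity.

Take a gap $(a,b)$ with closure in $V$. The set $K_b$ contains a parameter at which $b$ has multiplicity $d$, and this parameter cannot bridge $(a,b)$. It also contains two bridging parameters. At each of these three, at least two eigenvalues lie in $V$. If $k>d$, then $(k,d)=(3,2)$, and there is an interval $J_\b$ on which only one eigenvalue enters $V$. It contains a fourth point of $K_b$. In either case $\kappa(b)\ge k+2$, so
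$$\big(\kappa^+(b)+2\big)+\kappa^-(b)\ge2k+6.$$

For each of the $k$ pairs, the solutions of $\l_i=b$ cut $J_\b$ into subintervals. An inner subinterval contributes $0$ or $2$ to $\kappa^+(b)$, and the two outer ones together contribute $1$. The same holds for $\kappa^-(b)$. Hence both $\kappa^+(b)+2$ and $\kappa^-(b)$ have the parity of $k$, and one of them is at least $k+4\ge6$. Since $S\subset\overline\T$, the set $\T$ accumulates at $b$ from above. Lemma \ref{lem:branch}(i) now gives $\kappa\ge6$ on an open interval, a contradiction. \hfill$\Box$

\subsection{Ensembles with at most five inputs}

\begin{theorem}
\label{thm:five}
Let the system in \eqref{eq:sys} have real eigenvalues and be $s$-regular, with $\partial K$ countable. If $m\le5$, then it is uniformly ensemble controllable if and only if {\rm (R1)} and {\rm (R2)} hold.

For arbitrary $m$, the two conditions are necessary. They are sufficient if $A$ has no ladder, in particular if $\overline\T$ is countable, and also if $\sup_{\eta,\b}\|P_\eta(\b)\|<\infty$.
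\end{theorem}

{\it Proof.} (Necessity): A controllable system satisfies (R1) and has no nonzero annihilator. So case (b) of Proposition \ref{prop:interval} never occurs, and (R2) follows.

(Sufficiency): Condition (R2) also excludes case (b). Hence $\kappa\le m$ on a dense set, and every annihilator has nowhere dense support. Suppose that there is a nonzero annihilator. By Proposition \ref{prop:ladder}, the projections are unbounded and $A$ has a ladder, which is an uncountable subset of $\overline\T$. By Proposition \ref{prop:six}, $m\ge6$. \hfill$\Box$

For $s=1$, condition (R2) follows from (R1), and we obtain the following.

\begin{corollary}
Let $A$ and $B$ be continuous, with real eigenvalues, $\partial K$ countable, and $m\le5$. Suppose that the eigenvalues of the nontrivial Jordan blocks of the matrices $A(\b)$ form a set with empty interior. Then \eqref{eq:sys} is uniformly ensemble controllable if and only if every finite subensemble is controllable.
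\end{corollary}

\begin{remark}\rm
For $A(\b)=\b+N$ on an interval, with $N^s=0$ and $B\in C^{2s-2}$, condition (R2) asks that $\sum_{k<s}(-N)^kB^{(k)}/k!$ have rank $n$ on a dense subset of the interval. In Example \ref{ex:jordan}, this matrix has determinant $0$ for $B^{\rm I}$ and $1$ for $B^{\rm II}$.
\end{remark}

The order of smoothness in Theorem \ref{thm:five} cannot be lowered by one.

\begin{example}\rm
Let $s\ge2$, $K=[0,1]$, and $A=\b+N$, where $N$ consists of two upper shift blocks of size $s$. Let $e_0,\dots,e_{2s-2}$ be the unit rows of length $m=2s-1$. Choose $\rho\in C^{2s-3}(\R)$ with $\rho^{(2s-3)}$ nowhere differentiable. The rows of $B$ are $e_0,\dots,e_{s-1}$ in the first block and $0,e_s,\dots,e_{2s-2}$ in the second, with $\rho e_0$ added to the last row. For $0<\eta<1$, the matrix $D_s(\eta)$ has $2s>m$ rows, so (R2) fails.

Nevertheless, the system is controllable. An annihilating measure $\mu$ satisfies
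$$\sum_{k<s}\frac{(-\partial)^k}{k!}(\mu N^kB)=0$$
as a distribution on $\R$. Put $y=\mu_1$ and $z=\mu_{s+1}$. By induction on $j$, the columns $1,\dots,2s-2$ give $\mu_{1+j}=y^{(j)}/j!$ and $\mu_{s+1+j}=z^{(j)}/j!$ for $j<s$. So $y^{(s-2)}$ and $z^{(s-2)}$ have bounded variation. Column $0$ gives
$$0=y+\sum_{k<s}\frac{(-\partial)^k\big(z^{(s-1-k)}\rho\big)}{k!\,(s-1-k)!}=y+\frac{(-1)^{s-1}}{(s-1)!}\,z\rho^{(s-1)}.$$
If $z\ne0$, then $z$ is bounded away from zero on some interval. Dividing by $z$ shows that $\rho^{(2s-3)}$ has bounded variation there, which is false. Hence $z=y=0$ and $\mu=0$.
\end{example}

\subsection{Ensembles with six inputs}
We finally construct a ladder that can carry an annihilator. Let $K=[0,1]$, let $E$ be the middle-thirds Cantor set with gaps $(\alpha_j,\alpha_j+d_j)$, and put $t_j(\b)=(\b-\alpha_j)/d_j$. Fix a smooth $g$ that is $0$ on $(-\infty,0]$, strictly increasing on $[0,1]$, and $1$ on $[1,\infty)$. With $\omega=g(1-g)$, put
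$$f_1(t)=\omega(3t)+\omega(3t-1)+g(3t-2),\qquad f_2(t)=g(3t)-\omega(3t-1)-\omega(3t-2).$$
Both functions are $0$ for $t\le0$ and $1$ for $t\ge1$. On $(0,1)$ we have $0\le f_1<f_2\le1$, and $(f_1,f_2)=(0,1)$ exactly at $t=1/3$ and $t=2/3$.

Take $\ell_j,\e_j>0$ with $\sum_j(\ell_j+\e_j)d_j^{-k}<\infty$ for every $k$, and define
$$\l_i=\sum_j\ell_jf_i(t_j),\qquad r=\Big(1,\ \sum_j\e_jg(t_j),\ \dots,\ \sum_j\e_jg(t_j)^5\Big),$$
\begin{equation}
\label{eq:six}
A=\begin{bmatrix}\l_1&1\\0&\l_2\end{bmatrix},\qquad B=\begin{bmatrix}0\\ r\end{bmatrix}\in C(K,\R^{2\times6}).
\end{equation}
The series converge with all their derivatives. So $A$ and $B$ are of class $C^\infty$, and their derivatives of positive order vanish on $E$. On $E$, the function $\l_1=\l_2$ is strictly increasing. Its image $\Gamma$ is a Cantor set with gaps $G_j=(a_j,b_j)$ of length $\ell_j$. These lengths add up to $\max\Gamma-\min\Gamma$, so $\Gamma$ has measure zero.

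\begin{theorem}
\label{thm:six}
The ensemble in \eqref{eq:six} satisfies {\rm (R1)}, and for every $s\ge1$ it is $s$-regular and satisfies {\rm (R2)}. It is uniformly ensemble controllable if and only if
\begin{equation}
\label{eq:series}
\sum_{j:\,G_j\subset V}\frac{\ell_j}{\e_j}=\infty\quad\text{for every open interval $V$ that meets }\Gamma.
\end{equation}
\end{theorem}

{\it Proof.} For $\b\in K_\eta$, the left kernel of $A(\b)-\eta$ is spanned by $(\eta-\l_2(\b),1)$. So the rows of $D_1(\eta)$ are $r(\b)$, $\b\in K_\eta$. On $[0,1]$, the function $f_1$ takes each value in $[0,1/4]$ at most five times and each other value at most once. The same is true of $f_2$ with $[3/4,1]$. Hence, for $\eta\in\overline{G_j}$, the set $K_\eta$ consists of at most six points of $[\alpha_j,\alpha_j+d_j]$. On that interval
\begin{equation}
\label{eq:vander}
r=\big(1,g(t_j),\dots,g(t_j)^5\big)Q_j
\end{equation}
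with a constant invertible $Q_j$, so the rows are independent by the Vandermonde determinant. For any other $\eta$, the set $K_\eta$ is empty or a single point of $E$, and $r\ne0$. This proves (R1).

All eigenvalues outside $\Gamma$ are simple. So the system is $s$-regular, and in the proof of Proposition \ref{prop:interval} we have $N=0$ and $D_s=D_1$. This proves (R2).

Let $\b_j'=\alpha_j+d_j/3$ and $\b_j''=\alpha_j+2d_j/3$. These bridge $G_j$, and no other parameter has two distinct eigenvalues in $\Gamma$. We have $r(\b_j'')-r(\b_j')=\e_jz$, where the row $z$ does not depend on $j$ and has first entry $0$. At these two parameters,
\begin{equation}
\label{eq:dd}
Lp(\b)=\begin{bmatrix}r(\b)\big(p(b_j)-p(a_j)\big)/\ell_j\\ r(\b)\,p(b_j)\end{bmatrix},\qquad P_{b_j}(\b)=\begin{bmatrix}0&1/\ell_j\\0&1\end{bmatrix}.
\end{equation}

(Necessity): Suppose that the series converges for some $V$. Choose gaps $G_k,G_l\subset V$ with $b_k<a_l$, and put $\Delta_jf=(f(\b_j'')-f(\b_j'))/\e_j$. Then
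$$f\mapsto\sum_{j:\,G_j\subset(b_k,a_l)}\ell_j(\Delta_jf)_1+(\Delta_kf)_2-(\Delta_lf)_2$$
is a nonzero bounded functional on $C(K,\R^2)$. By \eqref{eq:dd}, and since $\Gamma$ has measure zero, its value at $Lp$ is
$$z\Big(\int_{b_k}^{a_l}p'(x)\,dx+p(b_k)-p(a_l)\Big)=0.$$
So the ensemble is not controllable.

(Sufficiency): Assume \eqref{eq:series}, and suppose that $w_0$ is a nonzero annihilator. Its support is nowhere dense by Proposition \ref{prop:interval}. The set $\overline\T\cap G_j$ is finite, so $G_j$ contains no ladder. Lemma \ref{lem:local} and Proposition \ref{prop:ladder} therefore give $S(w_0)\subset\Gamma$.

Take $w$, $S$, and $V$ from Lemmas \ref{lem:flux} and \ref{lem:gap}. Every gap of $S$ with closure in $V$ is bridged, so it is one of the $G_j$. Fix such a gap $G=(a,b)$. It follows that $S$ and $\Gamma$ agree on some interval $[b,b+\delta]$. For $G_j$ in this interval, \eqref{eq:dd} gives
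$$v_{G_j}(\b_j')=(0,c_j'),\qquad v_{G_j}(\b_j'')=(0,c_j''),\qquad\sum_j\ell_j|c_j''|<\infty.$$
Compare the last sum with \eqref{eq:series} on shorter and shorter intervals $(b,b+\delta')$. This gives a sequence of gaps $G_j$ converging to $b$ along which $\e_jc_j''\to0$. Now
$$\Psi_{G_j}(p)=\big((c_j'+c_j'')\,r(\b_j')+\e_jc_j''z\big)p(b_j),$$
and this converges along the sequence by Lemma \ref{lem:gap}(ii). Taking $p=(1,0,\dots,0)^\top$ shows that $c_j'+c_j''$ has a limit $c^*$. Also, $\b_j'$ tends to the point $\b^*\in E$ with $\l_2(\b^*)=b$. Hence
$$\sum_{\b\in K_b}v_G(\b)Lp(\b)=c^*r(\b^*)p(b)=(0,c^*)Lp(\b^*)\quad\text{for all }p.$$
By \eqref{eq:finite}, $v_G$ vanishes at both parameters that bridge $G$, because they do not lie in $E$. This contradicts Lemma \ref{lem:gap}(i). \hfill$\Box$

\begin{corollary}
There are $C^\infty$ ensembles $(A,B^{\rm I})$ and $(A,B^{\rm II})$ on $[0,1]$, with $n=2$, $m=6$, and real eigenvalues, such that:
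\begin{enumerate}
\item[{\rm (i)}] both satisfy {\rm (R1)} and {\rm (R2)}, but only the first is uniformly ensemble controllable;
\item[{\rm (ii)}] for every $\eta$, there is $Q\in{\rm GL}(6,\R)$ such that $B^{\rm II}-B^{\rm I}Q$ vanishes to infinite order on $K_\eta$.
\end{enumerate}
\end{corollary}

{\it Proof.} Take $\ell_j=e^{-1/d_j}$, with $\e_j=\ell_j$ for $B^{\rm I}$ and $\e_j=\sqrt{\ell_j}$ for $B^{\rm II}$. Theorem \ref{thm:six} gives (i). For $\eta\in\overline{G_j}$, (ii) follows from \eqref{eq:vander}. Otherwise $K_\eta$ has at most one point. At that point both rows $r$ are nonzero and all their derivatives vanish, so any invertible $Q$ that maps the first row to the second will do. \hfill$\Box$

Thus, with six inputs, the rank conditions cannot be repaired by taking more derivatives. Controllability is not determined by $A$ together with the Taylor series of $B$ on each $K_\eta$, if these series are known only up to a change of input basis for each $\eta$. Adding zero columns gives the same conclusion for every $m\ge6$.

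\section{Conclusion}
For continuous linear ensembles with real eigenvalues, on a compact subset of the line with countable boundary, we characterized uniform ensemble controllability by finite subensembles and separating points. For $s$-regular ensembles of this kind, the Gramians $D_1$ and $D_s$ decide controllability when there are at most five inputs, and they need not do so when there are six. We have not treated nonreal eigenvalues. When $\partial K$ is uncountable and the spectral projections are unbounded, we have proved only the sufficiency of the conditions in Theorem \ref{thm:main}.

\appendix[Standard Facts]

\emph{Matrix functions} \cite[Chapter 1]{Higham}. For smooth $\phi$, the matrix $\phi(A)$ is defined by Hermite interpolation on the spectrum, and $\phi\mapsto\phi(A)$ is multiplicative. In terms of divided differences,
$$\phi(A)=\sum_{k=0}^{n-1}\phi[\l_1,\dots,\l_{k+1}]\,(A-\l_1)\cdots(A-\l_k).$$
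Hence $\phi(A)$ is continuous on $K$, and $\|Lp\|_\infty\le C\|p\|_{C^{n-1}(J)}$ for a compact interval $J$ containing all the eigenvalues. Polynomials are dense in $C^{n-1}(J)$, so the range of $L$ has the same closure as the span of the functions $A^kB_j$.

\emph{The density criterion} \cite{Triggiani}. The system in \eqref{eq:sys} is uniformly ensemble controllable if and only if this span is dense. Indeed, the state reached from $0$ at time $T$ is $Lp$ with $p(x)=\int_0^Te^{x(T-t)}U(t)\,dt$. Conversely, fix $T>0$. A bounded functional that vanishes on all these states vanishes on $e^{tA}B_j$ for $0\le t\le T$, and hence on every $A^kB_j$. A nonzero initial state only translates the set reached at time $T$.

\emph{The Hautus test} \cite{Hautus}. A finite-dimensional pair $(A_0,B_0)$ is controllable if and only if $vB_0\ne0$ for every left eigenvector $v$ of $A_0$. We apply it to the block diagonal matrix with blocks $A(\b)$, $\b\in F$, and the stack of the matrices $B(\b)$.

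\emph{Point distributions} \cite[Theorem 2.3.4]{Hormander}. A distribution on $\R$ of order at most $k$ with support in $\{\eta\}$ is a linear combination of the functionals $\phi\mapsto\phi^{(j)}(\eta)$, $0\le j\le k$.

\end{document}
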